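# Optimal parameter estimation for the Vasicek model driven by a general Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ergodic Vasicek model whose noise is a non-stationary Gaussian perturbation of a fractional Brownian motion of index $\beta\in(1/2,1)$. The known central limit theorems for the speed $k$ in this class require $\beta<3/4$. We give an explicit estimator which, under the same assumption, has the smaller and minimax optimal asymptotic variance $2k$. For smooth perturbations, including sub-fractional and bi-fractional Brownian motion, it satisfies a Berry–Esseen bound of order $T^{-1/2}$ for every $\beta\in(1/2,1)$. For an unknown perturbation without smoothness, we show that no estimator can remove the restriction $\beta<3/4$, and that the minimax rate is $T^{-\min(1/2,\,2-2\beta)}$. We also find the exact asymptotic minimax risk for the long-run mean.

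## 1 Introduction

Suppose that one path of the solution of

$$dX_t=k(\mu-X_t)\,dt+dG_t,\qquad X_0=0,\tag{1.1}$$

is observed on $[0,T]$, where $G$ is a continuous centered Gaussian process. We ask how accurately $k>0$ and $\mu\in\mathbb R$ can be estimated as $T\to\infty$.

With Brownian noise, (1.1) is the interest rate model of Vasicek (1977). For fractional Brownian motion (fBm), moment and least squares estimators were studied by Hu and Nualart (2010), Hu et al. (2019) and Xiao and Yu (2019). These estimators of $k$ lose the rate $\sqrt T$ when the Hurst index reaches $3/4$. Maximum likelihood keeps that rate and has variance $2k$ (Brouste and Kleptsyna 2010; Liu et al. 2019; Lohvinenko and Ralchenko 2019). It is built from the exact law of the noise, as is the sub-fractional likelihood method of Prakasa Rao (2021).

Douissi et al. (2019) treated sub-fractional and bi-fractional noise of index below $3/4$. Chen and Zhou (2021) introduced the following general class, which we state in integrated form.

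**Assumption 1.1.** For some $\beta\in(\frac12,1)$, $C_\beta>0$ and $C'_\beta\ge0$,

$$R(t,s):=\mathbb E[G_tG_s]=\int_0^t\!\!\int_0^s\big(C_\beta|u-v|^{2\beta-2}+\Psi(u,v)\big)\,dv\,du,\qquad|\Psi(u,v)|\le C'_\beta(uv)^{\beta-1}.$$

Under this assumption Pei (2020) considered

$$\hat\mu=\frac1T\int_0^TX_t\,dt,\qquad \hat k=\left[\frac{\frac1T\int_0^TX_t^2dt-\hat\mu^2}{C_\beta\Gamma(2\beta-1)}\right]^{-1/(2\beta)}$$

and their least squares counterparts. We quote the results in the form given by Chen and Cheng (2022, Theorems 3 and 4). All four estimators are strongly consistent. If $G$ is self-similar and $\mathbb EG_1^2=1$, then $T^{1-\beta}(\hat\mu-\mu)\to N(0,k^{-2})$ in law. If $\beta<3/4$, then

$$\sqrt T(\hat k-k)\xrightarrow{law}N\Big(0,\frac{k\sigma_\beta^2}{4\beta^2}\Big),\qquad\sigma_\beta^2=(4\beta-1)\Big[1+\frac{\Gamma(3-4\beta)\Gamma(4\beta-1)}{\Gamma(2\beta)\Gamma(2-2\beta)}\Big],\tag{1.2}$$

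and the least squares estimator has the larger variance $k\sigma_\beta^2$. Chen and Cheng obtained the Kolmogorov rate $T^{-\min(1/3,\,3/2-2\beta)}$ in (1.2). For fBm, Douissi (2026) gives Wasserstein bounds for $\hat k$, again below $3/4$.

Part of our results uses one further condition.

**Assumption 1.2.** $\Psi\in C^2((0,\infty)^2)$ and $|\partial_u\partial_v\Psi(u,v)|\le C''_\beta(uv)^{\beta-2}$.

This holds for fractional, sub-fractional, bi-fractional and generalized sub-fractional Brownian motion, the four examples of Chen and Zhou. In each case $\Psi$ is a linear combination of functions $(uv)^{2H-1}(u^{2H}+v^{2H})^{K-2}$ with $HK=\beta$ and $K<2$. Such a function is at most $(uv)^{\beta-1}$, and $uv\,\partial_u\partial_v$ multiplies it by a bounded factor.

We now define our estimators. Put

$$b=(2-2^{2-2\beta})^{-1/(2-2\beta)}>1,\qquad\chi=\mathbf 1_{[0,1]}+2b\,\mathbf 1_{[b,2b]},\qquad\Lambda=\frac{\pi C_\beta|\tan\pi\beta|}{2\beta-1}.$$

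For an integer $T\ge4(1+2b)^2$, let $L=\sqrt T$ and $M=T-(1+2b)L$. The *variogram estimator* of $k$ is

$$\tilde k=\frac{\Lambda}{Q_T},\qquad Q_T=\frac1M\int_L^{L+M}\!\!\int_0^{2bL}\frac{(X_{t+h}-X_t)^2}{h^{2\beta}}\,\chi(h/L)\,dh\,dt.\tag{1.3}$$

Like $\hat k$, it uses only the path and the constants $\beta,C_\beta$. For $w\in L^2(0,1)$ set

$$J(w)=C_\beta\iint_{[0,1]^2}w(x)w(y)|x-y|^{2\beta-2}dx\,dy+C'_\beta\Big(\int_0^1|w(x)|x^{\beta-1}dx\Big)^2,$$

and let $V=\inf\{J(w):\int_0^1w=1\}$. Let $w_T$ minimize $J$ subject to $\int_0^1w=1$ and $\|w\|_\infty+\mathrm{Lip}(w)\le\log T$. The *weighted mean* is

$$\tilde\mu=\frac1T\int_0^Tw_T(t/T)X_t\,dt.\tag{1.4}$$

For non-integer $T$, both estimators are computed at $\lfloor T\rfloor$.

Fix $\beta,C_\beta,C'_\beta$, and numbers $0<k_0<k_1$ and $\mu_0>0$. Let $\Theta$ be the set of triples $(k,\mu,G)$ with $k\in[k_0,k_1]$, $|\mu|\le\mu_0$ and $G$ satisfying Assumption 1.1. Constants $C$ and $O(\cdot)$ terms are uniform over $\Theta$. They may also depend on $C''_\beta$ when Assumption 1.2 is used. We write $d_K$ for the Kolmogorov distance.

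**Theorem 1.3.** Under Assumption 1.1, $\tilde k\to k$ and $\tilde\mu\to\mu$ almost surely.

**Theorem 1.4.** For all large $T$,

$$d_K\big(\sqrt T(\tilde k-k),\,N(0,2k)\big)\le\begin{cases}CT^{2\beta-3/2}&\text{under Assumption 1.1},\\ CT^{-1/2}&\text{under Assumptions 1.1 and 1.2}.\end{cases}$$

Thus $\sqrt T(\tilde k-k)\xrightarrow{law}N(0,2k)$ for $\beta\in(\frac12,\frac34)$ in the first case, and for every $\beta\in(\frac12,1)$ in the second.

The variance in (1.2) always exceeds $2k$ (Remark 4.1), and it diverges as $\beta\uparrow3/4$. The next theorem shows that the variance, the range of $\beta$ and the rate in the first case of Theorem 1.4 are all optimal over $\Theta$. An *estimator* means a measurable function of $(X_t)_{t\le T}$. It may depend on the constants defining $\Theta$, but not on $k$, $\mu$ or $\Psi$.

**Theorem 1.5.** Let $C'_\beta>0$.

(i) The minimax risk $\mathcal R_T=\inf_{\check k}\sup_\Theta\mathbb E(\check k-k)^2/(2k)$ satisfies

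$$T\mathcal R_T\to1\quad\text{if }\beta<\tfrac34,\qquad\qquad\mathcal R_T\asymp T^{4\beta-4}\quad\text{if }\beta\ge\tfrac34.$$

The limit in the first case and the order in the second are attained by $\tilde k$ projected onto $[k_0,k_1]$.

(ii) For every family of estimators $(\check k_T)$ there are a fixed triple in $\Theta$, a sign $s$, a constant $c>0$ and times $T_n\to\infty$ such that

$$\mathbb P\big(s(\check k_{T_n}-k)\ge cT_n^{2\beta-2}\big)\ge\tfrac12\quad\text{for all }n.\tag{1.5}$$

For this triple and every $v\ge0$, the following holds. If $\beta\ge3/4$, then $\sqrt T(\check k_T-k)$ does not converge in law to $N(0,v)$. If $\beta<3/4$, then

$$\limsup_{T\to\infty}T^{3/2-2\beta}\,d_K\big(\sqrt T(\check k_T-k),N(0,v)\big)>0.$$

**Theorem 1.6.** For every $\beta\in(\frac12,1)$ and $C'_\beta\ge0$, the estimator $\tilde\mu$ is Gaussian, and

$$\lim_{T\to\infty}T^{2-2\beta}\inf_{\check\mu}\sup_\Theta k^2\,\mathbb E(\check\mu-\mu)^2=\lim_{T\to\infty}T^{2-2\beta}\sup_\Theta k^2\,\mathbb E(\tilde\mu-\mu)^2=V.$$

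The corresponding limit for the sample mean is $J(1)$, and $0<V<J(1)$.

The lower bounds treat $\Psi$ as unknown. They do not assert efficiency for each individual known noise, and we do not determine the constant in Theorem 1.5(i) for $\beta\ge3/4$. The least squares estimators are not estimators in the above sense, because their Skorohod integral contains a correction that depends on $k$ and $\Psi$.

Several ideas come from earlier work. Comparing $G$ with fBm is the method of Chen and Zhou (2021). Differencing to pass the threshold $3/4$ goes back to Istas and Lang (1997); see also Barboza and Viens (2017) and Es-Sebaiy and Viens (2019). The weight $h^{-2\beta}$ is a time-domain form of the score of Whittle (1953). For fBm, the optimal weighting of a linear drift is given by Norros et al. (1999). Least favourable covariances are a standard tool of robust linear estimation (Verdú and Poor 1984).

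Section 2 collects the covariance estimates. Section 3 expands the two estimators and proves Theorem 1.3. Section 4 proves Theorems 1.4–1.6 and, for comparison, gives limit laws for $\hat k$ when $\beta\ge3/4$.

## 2 Preliminary

The solution of (1.1) is

$$X_t=\mu(1-e^{-kt})+Y_t,\qquad Y_t=\int_0^te^{-k(t-u)}dG_u.$$

Covariances of Wiener integrals are computed with the kernel $C_\beta|u-v|^{2\beta-2}+\Psi(u,v)$.

Let $B$ be the two-sided fBm with kernel $C_\beta|u-v|^{2\beta-2}$. The process $\bar Y_t=\int_{-\infty}^te^{-k(t-u)}dB_u$ is stationary, with covariance

$$r(u)=\frac{C_\beta}{2k}\int_{\mathbb R}e^{-k|x|}|u-x|^{2\beta-2}dx=\int_{\mathbb R}e^{i\lambda u}f(\lambda)\,d\lambda,\qquad f(\lambda)=\frac{c_\beta|\lambda|^{1-2\beta}}{k^2+\lambda^2}.\tag{2.1}$$

Here $c_\beta=C_\beta\Gamma(2\beta-1)\sin(\pi\beta)/\pi$. We write $a=r(0)=C_\beta\Gamma(2\beta-1)k^{-2\beta}$.

**Lemma 2.1.** The function $r$ is Lipschitz and $0<r(u)\le C(1+|u|)^{2\beta-2}$. For $|u|\ge1$,

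$$\big|r(u)-C_\beta k^{-2}|u|^{2\beta-2}\big|+|r''(u)|\le C|u|^{2\beta-4}.\tag{2.2}$$

*Proof.* In the first integral of (2.1), the region $|x|>|u|/2$ contributes an exponentially small term. On its complement, expand $|u-x|^{2\beta-2}$ to second order in $x$. The linear term integrates to zero, which gives the first bound in (2.2) and the decay of $r$.

The kernel $e^{-k|x|}/(2k)$ is the Green function of $k^2-d^2/dx^2$. Hence $r''=k^2r-C_\beta|u|^{2\beta-2}$ away from zero, which gives the second bound. Differentiating the exponential kernel gives $|r'|\le kr\le ka$. ∎

Since $\int_0^te^{-k(t-u)}dB_u=\bar Y_t-e^{-kt}\bar Y_0$, we have

$$\mathbb E[Y_tY_s]=r(t-s)-e^{-kt}r(s)-e^{-ks}r(t)+ae^{-k(t+s)}+\int_0^t\!\!\int_0^se^{-k(t-u)-k(s-v)}\Psi(u,v)\,dv\,du.\tag{2.3}$$

Splitting the integral at $t/2$ gives, as in Lemma 3.3 of Chen and Zhou (2021),

$$\int_0^te^{-k(t-u)}u^{\beta-1}du\le C(1+t)^{\beta-1}.\tag{2.4}$$

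**Lemma 2.2.** Let $Z$ be a centered Gaussian element of a separable Hilbert space, with covariance operator $\Sigma\ne0$. Then

$$\|Z\|^2=\operatorname{tr}\Sigma+\sqrt2\,\|\Sigma\|_{HS}\,F,$$

where $\|F\|_{L^p}\le C_p$ for all $p<\infty$ and $d_K(F,N(0,1))\le C\|\Sigma\|_{op}/\|\Sigma\|_{HS}$.

*Proof.* If $\ell_j$ are the eigenvalues of $\Sigma$, then $\|Z\|^2-\operatorname{tr}\Sigma=\sum_j\ell_j(\xi_j^2-1)$ with independent standard normal $\xi_j$. Hypercontractivity gives the moment bound. The classical Berry–Esseen theorem, applied to partial sums, bounds the distance by $C\sum\ell_j^3/(\sum\ell_j^2)^{3/2}\le C\|\Sigma\|_{op}/\|\Sigma\|_{HS}$. ∎

In the proofs of upper bounds, $T$ is a large integer. Passing to real $T$ changes the normalizations by a factor $1+O(1/T)$, which affects none of the statements.

## 3 Strong consistency

### 3.1 The variogram estimator

Let $\nu(dh)=\chi(h/L)h^{-2\beta}dh$ and $\omega(\lambda)=\int|e^{i\lambda h}-1|^2\nu(dh)$. Then

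$$\int(h\wedge1)^2\nu(dh)\le C,\qquad\int h^2\nu(dh)\le CL^{3-2\beta}.\tag{3.1}$$

The constant $b$ was chosen so that

$$\int_1^\infty(\chi(x)-1)x^{-2\beta}dx=0,\qquad\int_1^\infty(\chi(x)-1)x^{-2}dx=0.\tag{3.2}$$

Indeed, $2b\int_b^{2b}x^{-2}dx=1$, and $2b\int_b^{2b}x^{-2\beta}dx=b^{2-2\beta}(2-2^{2-2\beta})/(2\beta-1)=1/(2\beta-1)$. These identities cancel the two leading errors caused by discarding long lags.

**Lemma 3.1.** We have

$$\sup_\lambda f\omega\le C,\qquad\int f\omega\,d\lambda=\frac\Lambda k+O(L^{-3}),\qquad2\pi\int(f\omega)^2d\lambda=\frac{\Lambda^2}{k^3}+O(L^{-1}).$$

*Proof.* Replacing $\chi$ by $1$ turns $\omega$ into

$$\omega_\infty(\lambda)=2\int_0^\infty\frac{1-\cos\lambda h}{h^{2\beta}}dh=\frac{2\Gamma(2-2\beta)\sin\pi\beta}{2\beta-1}\,|\lambda|^{2\beta-1}.$$

By the reflection formula, $f\omega_\infty=\Lambda/(\pi(k^2+\lambda^2))$. Hence $\int f\omega_\infty=\Lambda/k$ and $2\pi\int(f\omega_\infty)^2=\Lambda^2/k^3$.

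Next, $\omega(\lambda)-\omega_\infty(\lambda)=L^{1-2\beta}q(\lambda L)$, where

$$q(y)=2\int_1^\infty(1-\cos xy)(\chi(x)-1)x^{-2\beta}dx.$$

Since $\chi$ is bounded, $|q(y)|\le C|y|^{2\beta-1}$. By the first identity in (3.2), $q$ is the cosine transform of an integrable function of bounded variation, so also $|q(y)|\le C/|y|$. Therefore

$$f\,|\omega-\omega_\infty|\le C\min(1,|\lambda L|^{-2\beta}).$$

The right side is bounded and has integral $O(1/L)$. This proves the first and third claims.

Finally, by Fubini's theorem,

$$\int f(\omega-\omega_\infty)\,d\lambda=2L^{1-2\beta}\int_1^\infty\big(a-r(Lx)\big)(\chi(x)-1)x^{-2\beta}dx.$$

Insert (2.2). By (3.2), the terms $a$ and $C_\beta k^{-2}(Lx)^{2\beta-2}$ contribute zero. The remainder is $O(L^{1-2\beta}L^{2\beta-4})=O(L^{-3})$. ∎

Let $\mathcal H=L^2([L,L+M]\times(0,2bL],\,dt\otimes\nu)$. Consider the Gaussian elements

$$Z(t,h)=Y_{t+h}-Y_t,\qquad\bar Z(t,h)=\bar Y_{t+h}-\bar Y_t$$

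of $\mathcal H$, with covariance operators $\Sigma$ and $\Sigma_0$.

**Proposition 3.2.** We have

$$\operatorname{tr}\Sigma_0=\frac{M\Lambda}k+O(1),\qquad\|\Sigma_0\|_{op}\le C,\qquad\|\Sigma_0\|_{HS}=\Lambda\sqrt{M/k^3}+O(1).$$

*Proof.* The trace equals $M\int f\omega$, so the first claim follows from Lemma 3.1.

For $g\in\mathcal H$, put $\hat g(\lambda,h)=\int e^{i\lambda t}g(t,h)\,dt$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\mathbb E\langle g,\bar Z\rangle^2=\int f(\lambda)\Big|\int\hat g(\lambda,h)(e^{i\lambda h}-1)\nu(dh)\Big|^2d\lambda\le2\pi\sup(f\omega)\,\|g\|^2.$$

This proves the second claim.

For the third, set

$$c_{h,h'}(u)=r(u+h-h')-r(u+h)-r(u-h')+r(u),\qquad\phi(u)=\iint c_{h,h'}(u)^2\,\nu(dh)\nu(dh').$$

The kernel of $\Sigma_0$ is $c_{h,h'}(t-s)$, so

$$\|\Sigma_0\|_{HS}^2=M\int\phi(u)\,du-\int(|u|\wedge M)\phi(u)\,du.$$

By Plancherel's theorem, $\int\phi=2\pi\int(f\omega)^2=\Lambda^2/k^3+O(1/L)$. In particular, the region $|u|\le4bL$ contributes $O(L)$ to the last integral.

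For $|u|>4bL$ and $h,h'\le2bL$, (2.2) gives

$$|c_{h,h'}(u)|=\Big|\int_0^h\!\!\int_0^{h'}r''(u+x-y)\,dy\,dx\Big|\le Chh'|u|^{2\beta-4}.$$

By (3.1), $\phi(u)\le CL^{6-4\beta}|u|^{4\beta-8}$ there, so this region contributes $O(1)$. Hence $\|\Sigma_0\|_{HS}^2=M\Lambda^2/k^3+O(\sqrt T)$. Taking square roots completes the proof. ∎

Set $\varepsilon_T=T^{2\beta-1}$ under Assumption 1.1 alone, and $\varepsilon_T=1$ when Assumption 1.2 is also imposed.

**Proposition 3.3.** We have $|\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_0|+\|\Sigma-\Sigma_0\|_{HS}\le C\varepsilon_T$.

*Proof.* The kernel of $\Sigma-\Sigma_0$ at $((t,h),(s,h'))$ is obtained by taking increments in $t$ and $s$ of the last four terms of (2.3). We use repeatedly that a kernel bounded by $p(t,h)p(s,h')$ has diagonal integral and Hilbert–Schmidt norm at most $\|p\|_{\mathcal H}^2$.

Since $r$ is bounded and Lipschitz, the three exponential terms give a kernel bounded by $Ce^{-kL}(h\wedge1)(h'\wedge1)$. By (3.1), they contribute $O(Te^{-kL})=O(1)$.

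The remaining term is

$$D=\iint_{(0,\infty)^2}g_{t,h}(u)\,g_{s,h'}(v)\,\Psi(u,v)\,du\,dv,$$

where

$$g_{t,h}(u)=-(1-e^{-kh})e^{-k(t-u)}\mathbf 1_{\{u\le t\}}+e^{-k(t+h-u)}\mathbf 1_{\{t<u\le t+h\}}.$$

By (2.4),

$$\int_0^\infty|g_{t,h}(u)|u^{\beta-1}du\le C(h\wedge1)t^{\beta-1}.\tag{3.3}$$

Thus $|D|\le C(h\wedge1)(h'\wedge1)(ts)^{\beta-1}$, which contributes $O(T^{2\beta-1})$. This settles the first case.

Now impose Assumption 1.2. We have $g_{t,h}=A_{t,h}'$ almost everywhere, where

$$A_{t,h}(u)=-\int_t^{t+h}e^{-k(x-u)}\mathbf 1_{\{u\le x\}}\,dx,\qquad\int_{\mathbb R}|A_{t,h}(u)|\,du=\frac hk.$$

Let $\vartheta_t$ equal $0$ on $(0,t/4]$, equal $1$ on $[t/2,\infty)$, and be linear in between. Split $g_{t,h}=g^1_{t,h}+g^2_{t,h}$ with $g^1_{t,h}=(\vartheta_tA_{t,h})'$.

The function $g^2_{t,h}$ vanishes beyond $t/2$ and is bounded by $C(h\wedge1)e^{-kt/2}$. Hence

$$\int_0^\infty|g^2_{t,h}(u)|u^{\beta-1}du\le C(h\wedge1)e^{-kL/4}.$$

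Together with (3.3), this bounds every part of $D$ containing a factor $g^2$ by $Ce^{-kL/4}(h\wedge1)(h'\wedge1)$. These parts contribute $O(1)$.

The function $\vartheta_tA_{t,h}$ is Lipschitz and supported in $[t/4,t+h]$. Integration by parts in both variables therefore gives

$$\Big|\iint g^1_{t,h}(u)g^1_{s,h'}(v)\Psi\,du\,dv\Big|=\Big|\iint(\vartheta_tA_{t,h})(u)\,(\vartheta_sA_{s,h'})(v)\,\partial_u\partial_v\Psi\,du\,dv\Big|\le Chh'(ts)^{\beta-2}.$$

By (3.1), this contributes at most $CL^{3-2\beta}\int_L^\infty t^{2\beta-4}dt\le C$. ∎

**Proposition 3.4.** Let $S_T=kQ_T/\Lambda-1$ and $\tau=\sqrt{kT/2}$. For large $T$, we have $Q_T>0$ almost surely, and for every $p<\infty$,

$$\|S_T\|_{L^p}\le C_p\Big(\frac1{\sqrt T}+\frac{\varepsilon_T}T\Big),\qquad d_K(\tau S_T,N(0,1))\le\frac{C\varepsilon_T}{\sqrt T}.\tag{3.4}$$

*Proof.* Propositions 3.2 and 3.3 give

$$\operatorname{tr}\Sigma=\frac{M\Lambda}k+O(\varepsilon_T),\qquad\|\Sigma\|_{HS}=\Lambda\sqrt{M/k^3}+O(\varepsilon_T),\qquad\|\Sigma\|_{op}\le C\varepsilon_T.$$

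We have $MQ_T=\|Z+m\|^2$, where $m(t,h)=\mu e^{-kt}(1-e^{-kh})$ satisfies $\|m\|\le Ce^{-kL}$. Since $\varepsilon_T=o(T)$, the operator $\Sigma$ is nonzero for large $T$. Hence $Q_T>0$ almost surely.

Using Lemma 2.2 and $T/M=1+O(T^{-1/2})$, we obtain

$$\tau S_T=\alpha F+\gamma+\varrho,\qquad|\alpha-1|+|\gamma|\le C\varepsilon_T/\sqrt T.$$

Here $\alpha$ and $\gamma$ are deterministic, and

$$\varrho=\frac{\tau k}{M\Lambda}\big(2\langle m,Z\rangle+\|m\|^2\big),\qquad\|\varrho\|_{L^p}\le C_pe^{-kL}.$$

The moment bound follows.

For the second bound we may assume that $\varepsilon_T/\sqrt T$ is small, since $d_K\le1$. Lemma 2.2 then gives $d_K(F,N(0,1))\le C\varepsilon_T/\sqrt T$. The affine change adds at most $C(|\alpha-1|+|\gamma|)$. The term $\varrho$ adds at most $\mathbb P(|\varrho|>T^{-1/2})+CT^{-1/2}\le CT^{-1/2}$. ∎

### 3.2 The weighted mean

The functional $\sqrt J$ is a norm. It satisfies $J(w)\le C\|w\|_{L^2}^2$, because $|x|^{2\beta-2}$ is locally integrable. Thus $w_T$ exists by the Arzelà–Ascoli theorem. Lipschitz functions are dense in $\{w\in L^2:\int w=1\}$, so $J(w_T)\to V$.

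**Proposition 3.5.** The variable $\tilde\mu$ is Gaussian and, uniformly over $\Theta$,

$$|\mathbb E\tilde\mu-\mu|\le\frac{C\log T}T,\qquad k^2T^{2-2\beta}\operatorname{Var}\tilde\mu\le V+o(1).$$

*Proof.* The estimator is linear in $X$, and its bias is $-\frac\mu T\int_0^Tw_T(t/T)e^{-kt}dt$. By the stochastic Fubini theorem,

$$\tilde\mu-\mathbb E\tilde\mu=\frac1{kT}\int_0^Tv_T(u/T)\,dG_u,\qquad v_T(x)=kT\int_x^1e^{-kT(y-x)}w_T(y)\,dy.$$

Assumption 1.1 and scaling give

$$k^2T^{2-2\beta}\operatorname{Var}\tilde\mu\le J(v_T).\tag{3.5}$$

Moreover, $|v_T(x)-w_T(x)|\le\big((kT)^{-1}+e^{-kT(1-x)}\big)\log T$. Hence $\|v_T-w_T\|_{L^2}\le CT^{-1/2}\log T$, and $J(v_T)\to V$. ∎

*Proof of Theorem 1.3.* By Propositions 3.4 and 3.5, every $L^p$ norm of $S_T$ and of $\tilde\mu-\mu$ is $O(T^{\beta-1})$. Take $p>1/(1-\beta)$. Markov's inequality and the Borel–Cantelli lemma show that both quantities tend to zero almost surely along the integers. Since $\tilde k=k/(1+S_T)$, the theorem follows. ∎

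## 4 Asymptotic behaviors

### 4.1 The variogram estimator

*Proof of Theorem 1.4.* Put $W=\sqrt{T/(2k)}\,(\tilde k-k)=-\tau S_T/(1+S_T)$. For $|z|\le\tau/2$,

$$\{W\le z\}=\{-\tau S_T\le z'\},\qquad z'=\frac z{1+z/\tau}.$$

The numbers $z$ and $z'$ have the same sign, $|z'|\ge2|z|/3$, and $|z'-z|\le2z^2/\tau$. Hence the standard normal distribution function satisfies $|\Phi(z')-\Phi(z)|\le C/\tau$. By (3.4),

$$|\mathbb P(W\le z)-\Phi(z)|\le C\varepsilon_T/\sqrt T\qquad\text{for }|z|\le\tau/2.$$

Monotonicity and $\Phi(-\tau/2)\le C/\tau$ extend this bound to all $z$. ∎

**Remark 4.1.** In spectral form, the variance in (1.2) is $4\pi\int f^2/(\partial_ka)^2$. The Cauchy–Schwarz inequality gives

$$(\partial_ka)^2=4k^2\Big(\int\frac{f(\lambda)}{k^2+\lambda^2}\,d\lambda\Big)^2<\frac{2\pi}k\int f^2.$$

It is strict because $f$ is not proportional to $(k^2+\lambda^2)^{-1}$. So that variance exceeds $2k$.

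### 4.2 Lower bounds for the speed

The lower bounds rest on the fact that a small time-dependent change of the speed can be absorbed exactly into the noise.

**Lemma 4.2.** Let $C'_\beta>0$. For all sufficiently small $\eta>0$, the following holds. Suppose that $k\in[k_0,k_1]$, that $\kappa:[0,\infty)\to[k_0,k_1]$ is measurable, and that

$$|k-\kappa(t)|\le\eta(1+t)^{2\beta-2}\qquad\text{for all }t\ge0.$$

Then the solution of

$$dX_t=-\kappa(t)X_t\,dt+dB_t,\qquad X_0=0,\tag{4.1}$$

solves (1.1) for a triple $(k,0,G)\in\Theta$.

*Proof.* Put $d(t)=k-\kappa(t)$ and $G_t=B_t+\int_0^td(u)X_u\,du$. Then $G$ is continuous, centered and Gaussian, and $dX_t=-kX_tdt+dG_t$.

Since $X_s=\int_0^se^{-\int_u^s\kappa}dB_u$, the covariance of $G$ has the form in Assumption 1.1 with

$$\Psi(t,s)=d(s)\rho(t,s)+d(t)\rho(s,t)+d(t)d(s)\,\mathbb E[X_tX_s],$$

where

$$\rho(t,s)=C_\beta\int_0^se^{-\int_u^s\kappa}\,|t-u|^{2\beta-2}du.$$

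As $\kappa\ge k_0$, formula (2.1) and Lemma 2.1 with speed $k_0$ give

$$0\le\rho(t,s)\le C(1+|t-s|)^{2\beta-2},\qquad0\le\mathbb E[X_tX_s]\le C.$$

Each of the products $(1+s)(1+|t-s|)$, $(1+t)(1+|t-s|)$ and $(1+t)(1+s)$ is at least $\max(t,s)\ge\sqrt{ts}$. Therefore

$$|\Psi(t,s)|\le C(\eta+\eta^2)(ts)^{\beta-1}.$$

It suffices to choose $\eta$ with $C(\eta+\eta^2)\le C'_\beta$. ∎

Fix such an $\eta\le(k_1-k_0)/2$, and let $k_*=(k_0+k_1)/2$.

*Proof of Theorem 1.5(i). Upper bounds.* Let $\tilde k^\circ$ be the projection of $\tilde k$ onto $[k_0,k_1]$. Considering $|S_T|\le1/2$ and $|S_T|>1/2$ separately gives $|\tilde k^\circ-k|\le2k_1|S_T|$. By (3.4), the risk is at most $C(T^{-1}+T^{4\beta-4})$.

If $\beta<3/4$, put $W^\circ=\sqrt{T/(2k)}\,(\tilde k^\circ-k)$. Then $|W^\circ|\le|W|$ and $\mathbb E(W^\circ)^4\le C$. For every $A>0$, Theorem 1.4 gives

$$\mathbb E(W^\circ)^2\le\mathbb E(W^2\wedge A)+C/A\le1+CAT^{2\beta-3/2}+C/A.$$

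Letting $T\to\infty$ and then $A\to\infty$ yields $\limsup_T\sup_\Theta\mathbb E(W^\circ)^2\le1$.

*Lower bounds.* The submodel $\mu=0$, $G=B$ is locally asymptotically normal with rate $\sqrt T$ and Fisher information $1/(2k)$. By the local asymptotic minimax theorem, every family of estimators satisfies, in this submodel,

$$\lim_{\delta\downarrow0}\liminf_{T\to\infty}\sup_{|k-k_*|<\delta}T\,\mathbb E(\check k_T-k)^2\ge2k_*.$$

See Liu et al. (2019, Theorems 1.6 and 1.7 and Section 4). Hence $\liminf T\mathcal R_T\ge1$.

Next fix $T$ and put $\delta=\eta(1+T)^{2\beta-2}$. For each sign, let $\kappa=k_*$ on $[0,T]$ and $\kappa=k_*\pm\delta$ afterwards. Lemma 4.2 gives two triples in $\Theta$, with speeds $k_*\pm\delta$, under which $(X_t)_{t\le T}$ has the same law. The average of the two mean squared errors of any estimator is at least $\delta^2$. Thus $\mathcal R_T\ge\delta^2/(2k_1)$, which has order $T^{4\beta-4}$. ∎

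*Proof of Theorem 1.5(ii).* For $n\ge0$, define $T_n$ by $(1+T_n)^{2\beta-2}=4^{-n}$, and let $\delta_n=\eta4^{-n}/2$. We construct inductively a function $\kappa$ equal to a constant $\kappa_n$ on $(T_{n-1},T_n]$, starting with $\kappa(0)=\kappa_1=k_*$.

The values $\kappa_1,\dots,\kappa_n$ determine the law of the solution of (4.1) on $[0,T_n]$, and so the law of $\check k_{T_n}$. Choose $s_n\in\{-1,1\}$ such that

$$\mathbb P\big(s_n(\check k_{T_n}-\kappa_n)\ge0\big)\ge\tfrac12,$$

and set $\kappa_{n+1}=\kappa_n-s_n\delta_n$. Later choices do not alter this probability.

The sequence $\kappa_n$ stays in $[k_0,k_1]$ and converges to some $k$. Since $\sum_{j>n}\delta_j=\delta_n/3$,

$$\tfrac23\delta_n\le s_n(\kappa_n-k)\le\tfrac43\delta_n.$$

The upper inequality gives $|k-\kappa(t)|\le\eta(1+t)^{2\beta-2}$ for all $t$. By Lemma 4.2, $X$ therefore comes from a single triple in $\Theta$. The lower inequality gives

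$$\mathbb P\big(s_n(\check k_{T_n}-k)\ge\tfrac23\delta_n\big)\ge\tfrac12.$$

Passing to a subsequence on which $s_n$ is constant proves (1.5).

Put $z_n=cT_n^{2\beta-3/2}$. The variable $s\sqrt{T_n}(\check k_{T_n}-k)$ is at least $z_n$ with probability at least $1/2$. On the other hand, for every $v\ge0$ there is $c_v>0$ such that

$$\mathbb P(N(0,v)\ge z)\le\tfrac12-c_v\min(1,z)\qquad\text{for all }z>0.$$

If $\beta<3/4$, taking $z=z_n$ gives the lower bound on $d_K$. If $\beta\ge3/4$, then $z_n\ge c$, and the portmanteau theorem for the closed set $[c,\infty)$ excludes convergence to $N(0,v)$. ∎

### 4.3 The weighted mean

Write $\|w\|_0^2$ for the first term of $J(w)$, so that $\|w\|_0^2=c_\beta\int|\hat w(\lambda)|^2|\lambda|^{1-2\beta}d\lambda$. The next lemma produces a least favourable perturbation of rank one.

**Lemma 4.3.** We have $0<V<J(1)$. There is a measurable $\psi$ with $|\psi(x)|\le x^{\beta-1}$ such that

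$$V\Big(\int_0^1w\Big)^2\le\|w\|_0^2+C'_\beta\Big(\int_0^1w\psi\Big)^2\qquad\text{for all }w\in L^2(0,1).\tag{4.2}$$

*Proof.* Take $\theta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. Parseval's identity and the Cauchy–Schwarz inequality give $|\int w|=|\int w\theta|\le C\|w\|_0$. Hence $V>0$.

If $w\equiv1$ were a minimizer, variation along bounded functions of integral zero would force

$$C_\beta\frac{x^{2\beta-1}+(1-x)^{2\beta-1}}{2\beta-1}+\frac{C'_\beta}\beta x^{\beta-1}$$

to be constant. This function is unbounded if $C'_\beta>0$ and strictly concave otherwise. So $V<J(1)$.

If $C'_\beta=0$, (4.2) is the definition of $V$. Otherwise, let $\mathfrak H_0$ be the completion of $L^2(0,1)$ under $\|\cdot\|_0$. Equip $\mathfrak H_0\times L^1(x^{\beta-1}dx)$ with the norm $(\|u\|_0^2+C'_\beta\|v\|_{L^1(x^{\beta-1}dx)}^2)^{1/2}$. On the subspace $\{(w,w):w\in L^2\}$, the functional $(w,w)\mapsto\sqrt V\int w$ has norm one.

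By the Hahn–Banach theorem, there are $g\in\mathfrak H_0$ and $q\in L^\infty(0,1)$ with $\|g\|_0^2+\|q\|_\infty^2\le1$ and

$$\sqrt V\int_0^1w=\langle g,w\rangle_0+\sqrt{C'_\beta}\int_0^1w(x)q(x)x^{\beta-1}dx.$$

Take $\psi(x)=x^{\beta-1}q(x)/\|q\|_\infty$, or $\psi=0$ if $q=0$. The Cauchy–Schwarz inequality gives (4.2). ∎

*Proof of Theorem 1.6.* Proposition 3.5 gives the upper bound $V$ for both limits.

For the lower bound, fix $k$ and $T$. Let $\xi$ be a standard normal variable independent of $B$, and put

$$G_t=B_t+\sqrt{C'_\beta}\;\xi\int_0^{t\wedge T}T^{\beta-1}\psi(u/T)\,du.$$

This process satisfies Assumption 1.1. By (4.2) and scaling, every step function $g$ on $[0,T]$ satisfies

$$\Big(\int_0^Tg(t)\,dt\Big)^2\le\frac{T^{2-2\beta}}V\,\mathbb E\Big(\int_0^Tg\,dG\Big)^2.$$

By the Riesz representation theorem, the Gaussian space of $(G_t)_{t\le T}$ contains a variable $\zeta$ with $\mathbb E[\zeta G_t]=t$ for $t\le T$ and $\mathbb E\zeta^2\le T^{2-2\beta}/V$.

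With $k$ fixed, observing $X$ is equivalent to observing

$$X_t+k\int_0^tX_u\,du=k\mu t+G_t,\qquad t\le T.$$

By the Cameron–Martin theorem, the likelihood ratio with respect to $\mu=0$ is $\exp(k\mu\zeta-\frac12k^2\mu^2\mathbb E\zeta^2)$. The Fisher information for $\mu$ is therefore $k^2\mathbb E\zeta^2$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes quadratic risk below by the reciprocal of the sum of this information and that of the prior. The prior density $\mu_0^{-1}\cos^2(\pi\mu/(2\mu_0))$ on $[-\mu_0,\mu_0]$ has information $\pi^2/\mu_0^2$. Hence every estimator satisfies

$$\sup_{|\mu|\le\mu_0}\mathbb E(\check\mu-\mu)^2\ge\Big(\frac{k^2T^{2-2\beta}}V+\frac{\pi^2}{\mu_0^2}\Big)^{-1}.$$

Multiplying by $k^2T^{2-2\beta}$ and letting $T\to\infty$ gives the lower bound $V$.

For the sample mean, repeat the proof of Proposition 3.5 with $w_T\equiv1$. Then $v_T\ge0$, so (3.5) is an equality for $G_t=B_t+\sqrt{C'_\beta}\,\xi t^\beta/\beta$. The limit is thus $J(1)$, which exceeds $V$ by Lemma 4.3. ∎

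### 4.4 The moment estimator

We finish by extending (1.2) to $\beta\ge3/4$. The result shows that, for the four examples of Section 1, $\hat k$ is then strictly slower than $\tilde k$. For the fBm case, compare Hu et al. (2019) and Xiao and Yu (2019).

Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the functions of integral zero. Let $\mathcal K$ be the operator on $L^2(0,1)$ with kernel $C_\beta|x-y|^{2\beta-2}+\Psi(x,y)$.

**Proposition 4.4.** Let Assumption 1.1 hold.

(i) If $\beta=3/4$, then $\sqrt{T/\log T}\,(\hat k-k)\xrightarrow{law}N(0,16k/(9\pi))$.

(ii) If $\beta>3/4$ and $\Psi$ is continuous on $(0,\infty)^2$ and homogeneous of degree $2\beta-2$, then

$$T^{2-2\beta}(\hat k-k)\xrightarrow{law}-\frac1{2\beta ak}\Big[\sum_j\ell_j(\xi_j^2-1)+\frac{\Psi(1,1)}{2\beta-1}-R(1,1)\Big].$$

Here $\ell_j$ are the eigenvalues of $\Pi\mathcal K\Pi$, and the $\xi_j$ are independent standard normal variables.

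*Proof.* Let $U(x)=T^{1-\beta}Y_{Tx}$ for $x\in[0,1]$. Since $\mathbb EY_t^2\le C$, the empirical variance satisfies

$$D_T:=\frac1T\int_0^TX_t^2dt-\hat\mu^2=T^{2\beta-2}\|\Pi U\|^2+O_{\mathbb P}(1/T).$$

By (2.3), (2.4) and Lemma 2.1, the covariance kernel of $U$ is

$$K_T(x,y)=T^{2-2\beta}r(T(x-y))+E_T(x,y),\qquad|E_T(x,y)|\le C(xy)^{\beta-1},$$

and its first term is at most $C|x-y|^{2\beta-2}$. Thus $\|K_T\|_{op}\le C$. Also,

$$\mathbb E\|\Pi U\|^2-T^{2-2\beta}a=\int_0^1E_T(x,x)\,dx-\iint K_T(x,y)\,dx\,dy=O(1).\tag{4.3}$$

If $\beta=3/4$, (2.2) gives $\|K_T\|_{HS}^2\sim2C_\beta^2k^{-4}\log T$. The same holds for $\Pi K_T\Pi$, which differs from $K_T$ by an operator of bounded norm and rank at most two. Lemma 2.2 now gives

$$\sqrt{T/\log T}\,(D_T-a)\xrightarrow{law}N(0,4C_\beta^2k^{-4}).$$

In case (ii), (2.3), homogeneity and continuity give $E_T(x,y)\to k^{-2}\Psi(x,y)$ for all $x,y>0$. By (2.2) and dominated convergence, $K_T\to k^{-2}\mathcal K$ in Hilbert–Schmidt norm, and (4.3) converges to $k^{-2}\big(\Psi(1,1)/(2\beta-1)-R(1,1)\big)$. The variable $\|\Pi U\|^2-\mathbb E\|\Pi U\|^2$ has the law of the double Wiener–Itô integral with kernel $\Pi K_T\Pi$. It therefore converges in law to $k^{-2}\sum_j\ell_j(\xi_j^2-1)$.

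In both cases $\hat k-k=-\frac k{2\beta a}(D_T-a)(1+o_{\mathbb P}(1))$, which gives the stated limits. ∎
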